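\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\face}{face}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\begin{document}
\small

\title{\bf A small ball comparison theorem for signed sums of vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

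\begin{abstract}
\footnotesize Let $x_1,\ldots ,x_n$ be vectors in a normed space and let $h$ be their hereditary discrepancy. We prove that, for every $t>0$,
$$\PP\Big(\Big\|\sum\epsilon_ix_i\Big\|\ls Ct+2h\Big)\gr \PP\Big(\Big\|\sum\xi_ix_i\Big\|\ls t\Big)\gr \PP\Big(\Big\|\sum g_ix_i\Big\|\ls t\Big),$$
where $C$ is an absolute constant and the $\epsilon_i$, $\xi_i$, $g_i$ are independent random signs, uniform variables on $[-1,1]$ and standard Gaussians respectively. This follows from a theorem of Minkowski type for the cube: a set of vertices that meets every face intersecting $CK$, where $K$ is a symmetric convex body, has at least $|K\cap[-1,1]^n|$ elements. Combined with the recent solution of the Koml\'os problem, the result gives a \v{S}id\'ak inequality for signed sums of vectors from the Euclidean unit ball. It also gives matching bounds, in an arbitrary norm, for Hajela's problem of balancing orthonormal systems with a small set of signs, up to absolute constants and a factor $5n^3$ in the size of the set.
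\end{abstract}

\section{Introduction}

Let $D$ be a symmetric convex body in $\R^d$. The hereditary discrepancy of an $n$-tuple ${\bf x}=(x_1,\ldots ,x_n)$ of vectors in $\R^d$ with respect to $D$ is
$$\hd_D({\bf x})=\max_{I\subseteq\{1,\ldots ,n\}}\ \min_{\epsilon_i=\pm 1}\Big\|\sum_{i\in I}\epsilon_ix_i\Big\|_D.$$
We write $B_p^d$ for the unit ball of $\ell_p^d$, $\gamma_d$ for the standard Gaussian measure, $|\cdot|$ for volume and $\#$ for cardinality. The letters $c,C$ denote positive absolute constants.

The classical theorems on balancing vectors are upper bounds for $\hd_D({\bf x})$. It is at most $d$ if all $x_i\in D$ (see \cite{BG}). It is at most $C\sqrt d$ if $x_i\in D=B_\infty^d$, by the theorem of Spencer \cite{Sp} and Gluskin \cite{Gl}, and at most $C$ if $x_i\in B_2^d$ and $\gamma_d(D)\gr 1/2$, by a theorem of Banaszczyk \cite{Ba}. Guo, Fang and Lu \cite{GFL} recently answered the question of Koml\'os by showing that
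\begin{equation}\label{eq:komlos}
\hd_{B_\infty^d}({\bf x})<3\sqrt{2\pi}<8\qquad\hbox{whenever }x_1,\ldots ,x_n\in B_2^d.
\end{equation}

These statements provide one good choice of signs. We are interested in how many good choices there are. The question arises from the work of Hajela \cite{Ha} and of Chasapis and Skarmogiannis \cite{CS}, who showed that a small set of signs cannot balance all orthonormal bases. It is proved in \cite{CS} that if $1/n<\delta<1$ and $S\subseteq\{-1,1\}^n$ has at most $2^{\delta n}$ elements, then some orthonormal basis of $\R^n$ satisfies
\begin{equation}\label{eq:CS}
\min_{\epsilon\in S}\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_\infty\gr c\sqrt{\log (e/\delta )},
\end{equation}
with an analogous estimate for every norm. The reason is that, on average over orthonormal bases, the proportion of signed sums lying in $tD$ is at most $2\gamma_n(2tD)$. Thus Gaussian small ball estimates limit the number of good signs. Our main result goes in the opposite direction, and holds for every fixed $n$-tuple of vectors. Below, $(\epsilon_i)$, $(\xi_i)$ and $(g_i)$ are sequences of independent random variables which are, respectively, uniform on $\{-1,1\}$, uniform on $[-1,1]$ and standard Gaussian.

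\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $x_1,\ldots ,x_n\in\R^d$, let $D$ be a symmetric convex body in $\R^d$ and put $h=\hd_D({\bf x})$. Then, for every closed symmetric convex set $A\subseteq\R^d$,
$$\PP\Big(\sum_{i=1}^n\epsilon_ix_i\in CA+2hD\Big)\gr\PP\Big(\sum_{i=1}^n\xi_ix_i\in A\Big)\gr\PP\Big(\sum_{i=1}^ng_ix_i\in A\Big).$$
In particular, $\|\sum\epsilon_ix_i\|_D$ is stochastically dominated by $C\|\sum g_ix_i\|_D+2h$.
\end{theorem}

The new inequality is the first one; the second is a case of Kanter's theorem \cite{Ka}. No constant is lost in front of the probability or in its exponent, however small the probability is. The additive term is necessary up to the factor $2$. Indeed, if the first inequality holds with some $a$ in place of $2h$, for all subfamilies of ${\bf x}$ and all $A=tD$, then letting $t\to 0$ gives $a\gr h$.

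The contraction principle (see \cite[Chapter 4]{LT}) compares moments and upper tails of such sums, but says nothing about small values. The closest earlier lower bounds for small values concern particular norms:
\begin{itemize}
\item Beck \cite{Be} proved that $\PP(\|\sum\epsilon_ix_i\|_2\ls\sqrt d)\gr c_dn^{-d/2}$ for $x_i\in B_2^d$, where $c_d>0$ depends on $d$. See \cite{HJNS} and \cite{HPS} for recent work on this reverse Littlewood--Offord problem.
\item Spencer \cite{Sp} observed that his method produces exponentially many good choices of signs.
\item Akbas and Sra \cite{AS} proved small ball inequalities for matrix series. For $x_i\in B_2^d$ and $t\gr C$ these give $\PP(\|\sum\epsilon_ix_i\|_\infty\ls t)\gr\exp(-C\sum\|x_i\|_2^2/t^2)$. Ercan \cite{Er} obtained bounds of this kind with explicit constants.
\end{itemize}

We deduce Theorem \ref{th:main} from a geometric statement in which discrepancy does not appear. It plays, for the vertices of the cube, the role that the theorems of Minkowski and van der Corput play for a lattice. Faces of all dimensions $0,1,\ldots ,n$ are allowed.

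\begin{theorem}\label{th:faces}
There is an absolute constant $C$ with the following property. Let $K$ be a symmetric convex body in $\R^n$. If $S\subseteq\{-1,1\}^n$ contains a vertex of every face of $B_\infty^n$ that intersects $CK$, then
$$\#S\gr |K\cap B_\infty^n|.$$
\end{theorem}

Theorem \ref{th:main} turns any bound for the hereditary discrepancy into a counting result. For example, \eqref{eq:komlos} becomes a version of \v{S}id\'ak's inequality for random signs.

\begin{corollary}\label{cor:sidak}
{\rm (i)} Let $x_1,\ldots ,x_n\in B_2^d$ and put $\rho_j^2=\sum_ix_{ij}^2$. For all $t_1,\ldots ,t_d\gr 1$,
$$\PP\Big(\Big|\sum_{i=1}^n\epsilon_ix_{ij}\Big|\ls Ct_j\ \hbox{ for all }j\ls d\Big)\gr\prod_{j:\rho_j\neq 0}\big(1-e^{-t_j^2/\rho_j^2}\big)^{1/2}.$$
In particular, for every $t\gr 1$,
\begin{equation}\label{eq:beck}
\PP\Big(\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_\infty\ls Ct\Big)\gr\Big(1+\frac{n}{dt^2}\Big)^{-d/2}.
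\end{equation}
{\rm (ii)} If $D$ is any symmetric convex body in $\R^d$ and $x_1,\ldots ,x_n\in D$, then $\PP(\|\sum\epsilon_ix_i\|_D\ls Cd)\gr(1+n/d)^{-d/2}$.
\end{corollary}

When $n\gr dt^2$, the bound \eqref{eq:beck} is optimal up to the value of $C$ (see Remark \ref{rem:sharp}). For $t=1$ and $n\gr d$ it gives Beck's estimate with $c_d=(d/2)^{d/2}$, and with a cube of constant side in place of the ball of radius $\sqrt d$.

Finally, we return to the problem of Hajela, in an arbitrary norm.

\begin{definition}
Let ${\cal O}_n$ be the set of $n$-tuples of vectors in $\R^n$ whose non-zero members are orthonormal. For a symmetric convex body $D$ in $\R^n$ and an integer $N\gr 1$, set
$$\beta_N(D)=\min_{1\ls\#S\ls N}\ \max_{{\bf x}\in{\cal O}_n}\ \min_{\epsilon\in S}\Big\|\sum_{i=1}^n\epsilon_ix_i\Big\|_D,$$
where $S\subseteq\{-1,1\}^n$. Let $\beta^\perp(D)=\beta_{2^n}(D)$ be the value when all signs are allowed, and define $r_N(D)$ by $\gamma_n(r_N(D)D)=1/(4N)$.
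\end{definition}

\begin{theorem}\label{th:hajela}
For every symmetric convex body $D$ in $\R^n$ and every $N\gr 1$,
$$c\,\beta_{5n^3N}(D)\ls\beta^\perp(D)+r_N(D)\ls 3\,\beta_N(D).$$
\end{theorem}

The right-hand inequality is the argument of \cite{CS}. The left-hand one shows that, up to a polynomial factor in $N$, their Gaussian obstruction is the only one created by restricting the set of signs.

The proof of Theorem \ref{th:faces} has two parts, linked by a parameter $\Delta(K)$ that serves as an effective codimension of $K$. In Section \ref{sec:growth} we show that dilating $K$ increases $|K\cap B_\infty^n|$ by a factor exponential in this parameter. In Section \ref{sec:faces} we send each point of $K\cap B_\infty^n$ to a random face, in such a way that each vertex receives weighted volume at most $1$. The weights cost a factor exponential in $\Delta(K)$, and a large enough dilation pays for it. Choosing a face by maximizing a random linear functional is an idea of Eldan and Singh \cite{ES}; see also Rothvoss \cite{Ro}. The change of variables in Lemma \ref{lem:det} is in the spirit of Barthe \cite{Bar}, and we measure effective dimension by integration by parts, as in Stein \cite{St}. The estimate \eqref{eq:komlos} is used only in Corollary \ref{cor:sidak}(i) and in the application to $\ell_\infty^n$ at the end of the paper.

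\section{Growth of volume inside the cube}\label{sec:growth}

In this section and the next we write $Q=B_\infty^n$, $t_\pm=\max\{\pm t,0\}$, and we fix
$$\tau=10^{-6},\qquad \eta=40\tau .$$
A \emph{penalty} for a symmetric convex body $K'$ in $\R^n$ is a smooth convex function $\varphi\gr 0$ on $\R^n$ such that $\varphi=0$ on $K'$ and $\varphi>4n$ outside $2K'$. One obtains a penalty by mollifying a large multiple of the distance from $\frac32K'$. By convexity,
\begin{equation}\label{eq:penalty}
\langle x-x',\nabla\varphi(x)\rangle\gr\varphi(x)\gr 0\qquad\hbox{for all }x\in\R^n,\ x'\in K'.
\end{equation}

\begin{definition}\label{def:Delta}
Let $\sigma_1,\ldots ,\sigma_n$ be independent, with $\PP(\sigma_i=1)=\PP(\sigma_i=-1)=\eta/2$ and $\PP(\sigma_i=0)=1-\eta$, and let $m_i=\max\{|\sigma_i|,\eta\}$. For a symmetric convex body $K$ in $\R^n$ we set
$$\Delta(K)=\E\,\min\big\{\|\sigma-q\|_2^2:\ q\in K,\ |q_i|\ls 12m_i\hbox{ for all }i\big\}.$$
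\end{definition}

Clearly, $\Delta(rK)$ is non-increasing in $r$. The aim of this section is the next estimate.

\begin{proposition}\label{prop:growth}
There is an absolute constant $C_1\gr 1$ such that, for every symmetric convex body $K$ in $\R^n$ and every $r\gr 1$,
$$\log|rK\cap Q|\gr\log|K\cap Q|+\frac{\log r}{C_1}\,\Delta(C_1rK).$$
\end{proposition}

We will apply the divergence theorem to a vector field that takes values in a multiple of $K$ and does not point out of the cube. Its coordinates are built from the following function. Fix a smooth odd function $T:\R\to[-4,4]$ with $0\ls T'\ls 1$ and $T(w)=w$ for $|w|\ls 3$. Fix also a smooth function $\kappa$ with $0\ls\kappa'\ls 2$, $\kappa=0$ on $(-\infty,2]$ and $\kappa=1$ on $[3,\infty)$. For $|t|\ls 1$ and $w\in\R$ define
$$V(t,w)=(1-t^2)T(w)-t_+^2\kappa(-w)+t_-^2\kappa(w).$$
This is a $C^1$ function, equal to $(1-t^2)w$ for $|w|\ls 2$, and
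\begin{equation}\label{eq:V}
|V|\ls 4,\qquad |\partial_tV|\ls 10,\qquad 0\ls\partial_wV\ls 2,\qquad V(1,w)\ls 0\ls V(-1,w).
\end{equation}

\begin{lemma}\label{lem:V}
Let $|t|\ls 1$, $|\zeta|\ls 1$ and $u\in\R$. Put $w=\zeta-u$ and $a=(1-t^2)\zeta-V(t,w)$. Then
$$au\gr a^2/2\qquad\hbox{and}\qquad\partial_tV(t,w)\gr-2tw-4au.$$
\end{lemma}

\begin{proof}
Since $a=V(t,\zeta)-V(t,\zeta-u)$, the first inequality follows from $0\ls\partial_wV\ls 2$. The second is invariant under changing the signs of $t,\zeta,u$, so we assume that $t\gr 0$. Then
$$\partial_tV(t,w)+2tw=-2t\big(T(w)-w+\kappa(-w)\big).$$
For $w\gr-2$ this is non-negative. For $w<-2$ we have $u\gr|w|-1\gr 1$ and $0\ls T(w)-w\ls(|w|-3)_+\ls\kappa(-w)u$, so the expression is at least $-4\kappa(-w)u$. In this case we also have
$a=(1-t^2)(\zeta-T(w))+t^2\kappa(-w)\gr\kappa(-w)$, and the claim follows.
\end{proof}

Let $h_K$ be the support function of $K$ and $\nu$ the outer unit normal. We set
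$$k(K)=\frac{1}{|K\cap Q|}\int_{\partial K\cap\,{\rm int}\,Q}h_K(\nu)\,d{\cal H}^{n-1}.$$

\begin{lemma}\label{lem:field}
There is an absolute constant $C_1\gr 1$ such that $\Delta(C_1K)\ls C_1k(K)$ for every symmetric convex body $K$ in $\R^n$.
\end{lemma}

\begin{proof}
Let $P=K\cap Q$ and $L=12+2/\eta$, and let $\varphi$ be a penalty for $(L+2)K$. Fix $J\subseteq\{1,\ldots ,n\}$. Put $m_i=1$ for $i\in J$, $m_i=\eta$ for $i\notin J$, and $M=\diag(m_i)$.

\smallskip
\emph{Step 1: the vector field.} For $z,\zeta\in Q$ we define $w,b,u\in\R^n$ by the equations
\begin{equation}\label{eq:system}
b_i=m_iV(z_i,w_i),\qquad u=\nabla\varphi(b-Lz),\qquad w+M^{-1}u=\zeta.
\end{equation}
To see that this is possible, fix $z$ and regard $b$ and $u$ as functions of $w$. Write $H=\nabla^2\varphi(b-Lz)$ and $\Lambda=\diag(\partial_wV(z_i,w_i))$; both matrices are positive semi-definite. The map $w\mapsto w+M^{-1}u$ is a bounded perturbation of the identity, and its differential $M^{-1}({\rm Id}+H\Lambda)M$ is invertible. Being a proper local diffeomorphism of $\R^n$, it is a diffeomorphism. By the implicit function theorem, $w,b,u$ are $C^1$ functions of $(z,\zeta)$.

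Let $\ell_1,\ldots ,\ell_n$ be the diagonal entries of $\Pi={\rm Id}-({\rm Id}+\Lambda H)^{-1}$. If $\Lambda$ is invertible, they are also the diagonal entries of the positive semi-definite matrix ${\rm Id}-({\rm Id}+\Lambda^{1/2}H\Lambda^{1/2})^{-1}$. By continuity, $\ell_i\gr 0$ in all cases. Differentiating \eqref{eq:system} we find
$$({\rm Id}+\Lambda H)\,db=\big(M\diag(\partial_tV(z_i,w_i))+L\Lambda H\big)\,dz+\Lambda M\,d\zeta,\qquad du=H(db-L\,dz).$$
Since $H({\rm Id}+\Lambda H)^{-1}\Lambda=\Pi^{\sf T}$, it follows that
\begin{equation}\label{eq:derivatives}
\frac{\partial b_i}{\partial z_i}=(1-\ell_i)m_i\partial_tV(z_i,w_i)+L\ell_i,\qquad\frac{\partial u_i}{\partial\zeta_i}=m_i\ell_i.
\end{equation}
Put $a_i=m_i(1-z_i^2)\zeta_i-b_i$. Lemma \ref{lem:V}, applied with $u_i/m_i$ in place of $u$, together with \eqref{eq:V} and \eqref{eq:derivatives}, gives
\begin{equation}\label{eq:pointwise}
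a_iu_i\gr\frac{a_i^2}{2},\qquad\frac{\partial b_i}{\partial z_i}\gr-2m_iz_i\zeta_i+2z_iu_i-\frac4\eta a_iu_i+(L-10)\ell_i.
\end{equation}

Now let $z\in P$. From \eqref{eq:penalty}, with $x'=-Lz$ and $x'=-(L+2)z$, we get
\begin{equation}\label{eq:bu}
\langle b,u\rangle\gr\varphi(b-Lz)\gr 0,\qquad 2\langle z,u\rangle\gr-\langle b,u\rangle.
\end{equation}
If $b_iu_i>0$ then $w_i$ and $u_i$ have the same sign, which forces $|u_i|\ls m_i|\zeta_i|\ls 1$. Hence $\varphi(b-Lz)\ls\langle b,u\rangle\ls 4n$. This means that $b-Lz\in 2(L+2)K$, and so
\begin{equation}\label{eq:binK}
b\in 4LK.
\end{equation}

\emph{Step 2: two integrations by parts.} Let $z$ and $\zeta$ be independent and uniform in $P$ and $Q$ respectively, and put $\ell=\E\sum\ell_i$. Integrating by parts in $\zeta_i$ and using \eqref{eq:derivatives}, we obtain
$$\E\langle a+b,u\rangle=\sum_i\E\,m_i(1-z_i^2)\zeta_iu_i=\sum_i\E\,m_i^2(1-z_i^2)\frac{1-\zeta_i^2}{2}\,\ell_i\ls\frac{\ell}{2}.$$
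Both $\langle a,u\rangle$ and $\langle b,u\rangle$ are non-negative, so each has expectation at most $\ell/2$. Then \eqref{eq:pointwise} and \eqref{eq:bu} show that
$$\E\|a\|_2^2\ls\ell\qquad\hbox{and}\qquad\E\,\dv_zb\gr\Big(-\frac12-\frac2\eta+L-10\Big)\ell\gr\ell.$$
On the other hand, $\langle b,\nu\rangle\ls 0$ almost everywhere on $\partial P\cap\partial Q$, by \eqref{eq:V}, and $\langle b,\nu\rangle\ls 4Lh_K(\nu)$ on the rest of $\partial P$, by \eqref{eq:binK}. The divergence theorem gives $\E\,\dv_zb\ls 4Lk(K)$. Therefore
\begin{equation}\label{eq:a}
\E\|a\|_2^2\ls 4Lk(K).
\end{equation}

\emph{Step 3: the marginals.} The density $f_i(t)={\cal H}^{n-1}(P\cap\{z_i=t\})/|P|$ of $z_i$ is even, and non-increasing on $[0,1]$ by Brunn's theorem. Hence $k_i:=1-2f_i(1)\in[0,1]$ and $(1-k_i)/3\ls\E z_i^2\ls 1/3$. The divergence theorem for the identity field on $P$ reads $n=\sum 2f_i(1)+k(K)$, that is, $\sum k_i=k(K)$. Thus the numbers $\theta_i=\frac32\E(1-z_i^2)-1$ satisfy $0\ls\theta_i\ls k_i/2$ and $\sum\theta_i^2\ls k(K)/4$.

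\smallskip
\emph{Step 4: conclusion.} Conditionally on having support $J$, the vector $\sigma$ is distributed as $(\one_J(i)\sgn\zeta_i)_{i\ls n}$, and we identify the two. Set $q=3\,\E(b\mid\sigma)$. Then $q\in 12LK$ and $|q_i|\ls 12m_i$. By the definition of $a$,
$$q_i-\sigma_i=\theta_i\sigma_i-3\,\E(a_i\mid\sigma).$$
From \eqref{eq:a} and Step 3 we get $\E\|q-\sigma\|_2^2\ls k(K)/2+72Lk(K)$. Averaging over $J$ proves the lemma with $C_1=73L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:growth}]
By the coarea formula for $\|\cdot\|_K$, the function $t\mapsto\log|tK\cap Q|$ is locally absolutely continuous, with derivative $k(tK)/t$ almost everywhere. For $1\ls t\ls r$, Lemma \ref{lem:field} gives $C_1k(tK)\gr\Delta(C_1tK)\gr\Delta(C_1rK)$. It remains to integrate over $[1,r]$.
\end{proof}

\section{Vertices and faces of the cube}\label{sec:faces}

\subsection{A change of variables}

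For a matrix $H$ we denote by $H_I$ the principal submatrix indexed by $I$, with $\det H_\emptyset=1$.

\begin{lemma}\label{lem:det}
Let $G:\R^2\to[0,1]$ be locally Lipschitz, and let $\alpha_0,\alpha_1:\R^2\to[0,\infty)$ be lower semi-continuous functions with $\partial_1G\gr\alpha_0$ and $-\partial_2G\gr\alpha_1$ almost everywhere. If $\psi$ is a smooth convex function on $\R^n$ and $u=-\nabla\psi(b)$, then
$$\int_{\R^n}\ \sum_{I\subseteq\{1,\ldots ,n\}}\det\big(\nabla^2\psi(b)\big)_I\prod_{i\notin I}\alpha_0(b_i,u_i)\prod_{i\in I}\alpha_1(b_i,u_i)\,db\ls 1.$$
\end{lemma}

\begin{proof}
Mollify $G$ at scale $1/j$ and add $j^{-1}\arctan$ of the first variable. The resulting function $G_j$ is smooth, strictly increasing in the first variable and non-increasing in the second. By lower semi-continuity, $\liminf\partial_1G_j\gr\alpha_0$ and $\liminf(-\partial_2G_j)\gr\alpha_1$ at every point.

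The map $\Gamma(b)=(G_j(b_i,u_i))_{i\ls n}$ is injective. Indeed, suppose that $\Gamma(b)=\Gamma(b')$ with $b\neq b'$, and let $u'=-\nabla\psi(b')$. Then $b_i>b_i'$ forces $u_i>u_i'$, and $b_i<b_i'$ forces $u_i<u_i'$. So $\langle b-b',u-u'\rangle>0$, which contradicts the convexity of $\psi$.

The range of $\Gamma$ lies in a cube of side $1+\pi/j$. Hence its Jacobian
$$\det\big(\diag(\partial_1G_j)+\diag(-\partial_2G_j)\nabla^2\psi\big)=\sum_I\det(\nabla^2\psi)_I\prod_{i\notin I}\partial_1G_j(b_i,u_i)\prod_{i\in I}\big(-\partial_2G_j(b_i,u_i)\big)$$
has integral at most $(1+\pi/j)^n$. All the factors are non-negative, and Fatou's lemma completes the proof.
\end{proof}

\subsection{A random face}

Let $s=1/10$ and let $\zeta$ now be uniform in $[-s,s]^n$. Let $\varphi$ be a smooth convex function on $\R^n$. For $z\in Q$ we put $y=z+\zeta$, and we let $p=p(z,\zeta)$ be the point of smallest Euclidean norm among the maximizers of
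\begin{equation}\label{eq:program}
p\mapsto\langle y,p\rangle-\tau^{-1}\varphi(z-\tau p),\qquad p\in Q.
\end{equation}
We write $\face(p)$ for the smallest face of $Q$ containing $p$, and we set $u=-\nabla\varphi(z-\tau p)$. The optimality conditions give
\begin{equation}\label{eq:KKT}
y_i\gr u_i\ \hbox{ if }p_i=1,\qquad y_i=u_i\ \hbox{ if }|p_i|<1.
\end{equation}
Finally, let $\Phi(t)=\min\{t^2,|t|\}$ and $\lambda(t)=10\min\{s-|t|,4\tau\}$, and define the weight
$$W=\exp\Big(\langle p,u\rangle+\frac1{10}\sum_{i=1}^n\Phi(u_i)-\sum_{i:|p_i|<1}\lambda(\zeta_i)\Big).$$

\begin{lemma}\label{lem:fibre}
For every smooth convex $\varphi$ and every $\epsilon\in\{-1,1\}^n$,
$$\int_Q\E_\zeta\big[W\,\one_{\{\epsilon\in\face(p)\}}\big]\,dz\ls 1.$$
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to two variables.} Composing $\varphi$ with a coordinate reflection, we may assume that $\epsilon=(1,\ldots ,1)$. Let $\psi(b)=\varphi(b-\tau\epsilon)$ and $b=z+\tau(\epsilon-p)$, so that $u=-\nabla\psi(b)$. Suppose that $\epsilon\in\face(p)$ and let $I=\{i:|p_i|<1\}$. Then $p_i=1$ for $i\notin I$. By \eqref{eq:KKT}, the pair $(z,y)$ is the image of a point $(b,(p_i)_{i\in I},(v_i)_{i\notin I})$ of $\R^n\times(-1,1)^I\times[0,\infty)^{I^c}$ under the map
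$$(z_i,y_i)=\begin{cases}(b_i-\tau(1-p_i),\ u_i(b)),& i\in I,\\ (b_i,\ u_i(b)+v_i),& i\notin I.\end{cases}$$
The absolute value of the Jacobian of this map is $\tau^{\#I}\det(\nabla^2\psi(b))_I$. The measure on the pairs $(z,y)$ has density $\prod_i5\cdot\one_{\{|z_i|<1,\,|y_i-z_i|<s\}}$. We apply the area formula, integrate in the variables $p_i$ and $v_i$, and sum over $I$. This bounds the integral in the statement by the one in Lemma \ref{lem:det}, where, for real $b$ and $u$,
\begin{align*}
\alpha_0(b,u)&=\one_{\{|b|<1\}}\,f(b-u)\,e^{u+\Phi(u)/10},\qquad f(t):=\PP(\zeta_1>-t),\\
\alpha_1(b,u)&=5\tau\int_{-1}^1\one_{\{|z|<1,\,|u-z|<s\}}\,e^{pu+\Phi(u)/10-\lambda(u-z)}\,dp,\qquad z:=b-\tau(1-p).
\end{align*}
Both functions are lower semi-continuous and vanish for $u\gr 1.1$. It remains to find a suitable $G$.

\smallskip
\emph{Step 2: the function $G$.} Let $F(t)=\int_{-\infty}^tf$. Thus $f=F=0$ for $t\ls-s$; $f=5(t+s)$ and $F=\frac52(t+s)^2$ for $|t|\ls s$; and $f=1$, $F=t$ for $t\gr s$. Write $t=b-u$ and define
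$$R(u)=\max\{1-u,1/5\},\qquad\omega(u)=e^{-\Phi(u_-)/5},\qquad G(b,u)=1-\omega(u)\Big(1-\frac{F(t)}{R(u)}\Big)_+.$$
Then $G$ is locally Lipschitz, with values in $[0,1]$. We have
\begin{equation}\label{eq:weight}
e^{u+\Phi(u)/10}\ls\omega(u)/R(u)\qquad\hbox{for }u\ls 1.1.
\end{equation}
For $u\ls 0$ this follows from $|u|-\log(1+|u|)\gr(1-\log 2)\Phi(u)\gr\frac3{10}\Phi(u)$. For $0\ls u\ls 0.8$ it follows from $-\log(1-u)\gr u+u^2/2$, and for $0.8\ls u\ls 1.1$ from $e^{1.21}<5$.

If $\alpha_0>0$ then $b<1$, and so $F(t)\ls\max\{t,s\}<R(u)$. If $\alpha_1>0$ then
\begin{equation}\label{eq:support}
|u|<1.1,\qquad -s<t<s+2\tau,\qquad F/R\ls 5F\ls 3/5.
\end{equation}
Hence on the set $\{F\gr R\}$ we have $\alpha_0=\alpha_1=0$, while $G=1$ and $\nabla G=0$ almost everywhere. On the open set $\{F<R\}$, since $R'\gr-1$, we have almost everywhere
\begin{equation}\label{eq:dG}
\partial_1G=\frac{\omega}{R}f,\qquad-\partial_2G\gr\omega'\Big(1-\frac FR\Big)+\frac{\omega}{R}\Big(f-\frac FR\Big).
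\end{equation}
By \eqref{eq:weight}, $\partial_1G\gr\alpha_0$. Also $-\partial_2G\gr 0$, because $\omega'\gr 0$, $F/R\ls f/2$ for $t\ls s$, and $F/R<1=f$ for $t\gr s$.

\smallskip
\emph{Step 3: the inequality $-\partial_2G\gr\alpha_1$.} We may assume \eqref{eq:support}. For $|p|\ls 1$,
$$e^{pu+\Phi(u)/10}\ls e^{u+\Phi(u)/10}+2e^{0.11}\sinh(u_-)\ls\omega/R+3u_-.$$
Put $r=t+s$ and substitute $\theta=s-(u-z)=r-\tau(1-p)$ in the definition of $\alpha_1$. We get
$$\alpha_1\ls\frac{\omega}{R}\,Y+30\tau u_-,\qquad\hbox{where }\ Y=5\int_{(r-2\tau,r)\cap(0,2s)}e^{-\lambda(s-\theta)}\,d\theta\ls 10\tau.$$
For $|u|<1.1$ we have $\omega'(u)\gr u_-/8$. So the first term of the lower bound in \eqref{eq:dG} is at least $u_-/20\gr 30\tau u_-$, and it suffices to show that $Y\ls f-5F$.

If $r\ls 4\tau$, then $\lambda(s-\theta)=10\theta$ in the range of integration, and
$$Y\ls 5\int_0^re^{-10\theta}\,d\theta\ls 5\int_0^r(1-5\theta)\,d\theta=f-5F.$$
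If $4\tau\ls r\ls 2s$, then $f-5F=5r(1-\frac52r)\gr\frac52r\gr 10\tau$. If $r\gr 2s$, then $f-5F\gr\frac25\gr 10\tau$. Thus Lemma \ref{lem:det} applies, and the proof is complete.
\end{proof}

We now estimate the average cost of the weight.

\begin{proposition}\label{prop:count}
Let $K$ be a symmetric convex body in $\R^n$. If $S\subseteq\{-1,1\}^n$ contains a vertex of every face of $Q$ that intersects $5\tau^{-1}K$, then
$$\log\#S\gr\log|K\cap Q|-1000\,\Delta(K).$$
\end{proposition}

\begin{proof}
We use the construction above with a penalty $\varphi$ for $2K$, and we let $z$ be uniform in $P=K\cap Q$ and independent of $\zeta$. Comparing $p$ with the origin in \eqref{eq:program}, we see that $\varphi(z-\tau p)\ls\tau\langle y,p\rangle\ls 4n$. Hence $z-\tau p\in 4K$ and $p\in 5\tau^{-1}K$, so $\face(p)$ contains a point of $S$. Summing the inequality of Lemma \ref{lem:fibre} over $\epsilon\in S$ and using Jensen's inequality, we get
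$$\#S\gr|P|\,\E W\gr|P|\exp(\E\log W).$$
We have to show that $\E\log W\gr-1000\Delta(K)$.

Fix $i$, and fix $z$ and the $\zeta_j$ with $j\neq i$. For $t\in\R$ let
$$\chi(t)=\min\Big\{\tau^{-1}\varphi(z-\tau p')-\sum_{j\neq i}y_jp_j':\ p_i'=t,\ |p_j'|\ls 1\hbox{ for }j\neq i\Big\}.$$
This function is convex and does not depend on $\zeta_i$. At each point it is touched from above by the smooth function obtained by freezing the other coordinates of a minimizer. Hence $\chi$ is differentiable and $u_i=\chi'(p_i)$. Since $p_i$ maximizes $y_it-\chi(t)$ on $[-1,1]$, the number $u_i$ is the point of $[\chi'(-1),\chi'(1)]$ nearest to $y_i$, and $y_i$ lies in this interval whenever $|p_i|<1$. Therefore $u_i$ is a $1$-Lipschitz function of $\zeta_i$, and $\one_{\{|p_i|<1\}}\ls\partial u_i/\partial\zeta_i$ almost everywhere. As $\lambda(\pm s)=0$, integration by parts gives
$$\E\,\lambda(\zeta_i)\one_{\{|p_i|<1\}}\ls-\E\,\lambda'(\zeta_i)u_i=10\,\E\,\sigma_iu_i,\qquad\hbox{where }\ \sigma_i=\sgn(\zeta_i)\one_{\{|\zeta_i|>s-4\tau\}}.$$

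Since $4\tau/s=\eta$, the vector $\sigma$ has the distribution in Definition \ref{def:Delta}. Let $q=q(\sigma)\in K$ attain the minimum in that definition, and put $a=\sigma-q$. Then $\E\|a\|_2^2=\Delta(K)$ and $|a_i|\ls 13m_i$. Applying \eqref{eq:penalty} with $x=z-\tau p$ and $x'=z-10\tau q\in 2K$, we get $\langle p-10q,u\rangle\gr 0$. It follows that
\begin{equation}\label{eq:logW}
\E\log W\gr\sum_{i=1}^n\E\Big(\frac{\Phi(u_i)}{10}-10a_iu_i\Big).
\end{equation}
If $|u_i|\ls 2$, then
$$10a_iu_i\ls 1000a_i^2+\frac{u_i^2}{40}\ls 1000a_i^2+\frac{\Phi(u_i)}{20}.$$
To treat the large values, fix again all the variables except $\zeta_i$, and suppose that $U:=\max_{\zeta_i}|u_i|>2$. By the Lipschitz property, $\Phi(u_i)=|u_i|\gr U-2s\gr U/2$ for all values of $\zeta_i$. Moreover, $m_i$ depends only on $\zeta_i$ and $\E m_i\ls 2\eta$. Hence $\E_{\zeta_i}m_i|u_i|\ls 2\eta U\ls 4\eta\,\E_{\zeta_i}\Phi(u_i)$. This shows that
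$$\E\,10a_iu_i\one_{\{|u_i|>2\}}\ls 520\eta\,\E\Phi(u_i)\ls\frac1{20}\E\Phi(u_i).$$
Inserting the last two estimates in \eqref{eq:logW}, we obtain $\E\log W\gr-1000\Delta(K)$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{th:faces}]
Let $r=e^{1000C_1}$ and $C=5\tau^{-1}C_1r$. Apply Proposition \ref{prop:count} to $C_1rK$, which contains $rK$, and then Proposition \ref{prop:growth}:
$$\log\#S\gr\log|rK\cap Q|-1000\,\Delta(C_1rK)\gr\log|K\cap Q|.$$
This is the assertion of the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We use the rounding lemma of Lov\'asz, Spencer and Vesztergombi \cite{LSV}: for every $p\in Q$ there is a vertex $\epsilon$ of $\face(p)$ with
\begin{equation}\label{eq:LSV}
\Big\|\sum_{i=1}^n(\epsilon_i-p_i)x_i\Big\|_D\ls 2h.
\end{equation}
We recall its proof. By approximation within the face, we may assume that $p\in 2^{-k}\mathbb{Z}^n$. For $j=k,\ldots ,1$ in turn, move the coordinates that are odd multiples of $2^{-j}$ by $\pm 2^{-j}$, with signs given by the definition of $h$. Then replace the zero coordinates by signs in the same way. The total error is at most $h\sum_{j\gr 0}2^{-j}$.

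Let $K=\{z\in Q:\sum z_ix_i\in A\}$. If $|K|=0$, the first inequality of the theorem is trivial. Otherwise $K$ is a symmetric convex body. By \eqref{eq:LSV}, the set $S=\{\epsilon:\sum\epsilon_ix_i\in CA+2hD\}$ contains a vertex of every face that intersects $CK$. Theorem \ref{th:faces} gives $2^{-n}\#S\gr 2^{-n}|K|$, which is the first inequality.

Kanter's theorem \cite{Ka} (see also \cite{Va}) states that if $\mu,\mu'$ are even log-concave probability measures on $\R$ with $\mu([-t,t])\gr\mu'([-t,t])$ for all $t>0$, then $\mu^{\otimes n}\gr(\mu')^{\otimes n}$ on all closed symmetric convex sets. Since $\PP(|g_1|\ls t)\ls\min\{t,1\}=\PP(|\xi_1|\ls t)$, the second inequality follows. For the last assertion, take $A=tD$.
\end{proof}

\section{Signed sums of vectors from a convex body}

We will use the elementary estimate
\begin{equation}\label{eq:gauss}
\PP(|g_1|\ls\sqrt2\,t)^2\gr\PP(g_1^2+g_2^2\ls 2t^2)=1-e^{-t^2}\gr(1+t^{-2})^{-1},\qquad t>0.
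\end{equation}

\subsection{Random signs}

\begin{proof}[Proof of Corollary \ref{cor:sidak}]
(i) Apply Theorem \ref{th:main} with $D=B_\infty^d$ and $A=\prod_j[-\sqrt2t_j,\sqrt2t_j]$. By \eqref{eq:komlos} and the assumption $t_j\gr 1$, the set $CA+2hD$ lies in the box with half-sides $(\sqrt2C+16)t_j$. \v{S}id\'ak's inequality \cite{Si} gives
$$\PP\Big(\sum g_ix_i\in A\Big)\gr\prod_j\PP(\rho_j|g_1|\ls\sqrt2t_j),$$
and the first claim follows from \eqref{eq:gauss}. If all $t_j=t$, the product is at least $\prod_j(1+\rho_j^2/t^2)^{-1/2}$. Since $\sum\rho_j^2\ls n$, the arithmetic-geometric mean inequality yields \eqref{eq:beck}.

(ii) The operator $Xv=\sum v_ix_i$ has rank $k\ls d$ and satisfies $\|Xv\|_D\ls\sqrt n\|v\|_2$. Projecting onto $(\ker X)^\perp$, we see that $\|\sum g_ix_i\|_D$ is stochastically dominated by $\sqrt{nd}\,\max_{j\ls k}|g_j|$. By \eqref{eq:gauss}, it is at most $\sqrt2\,d$ with probability at least $(1+n/d)^{-d/2}$. Since $\hd_D({\bf x})\ls d$, Theorem \ref{th:main} gives the result.
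\end{proof}

\begin{remark}\label{rem:sharp}
Let $n\gr d$, and take $k=\lfloor n/d\rfloor$ copies of each standard basis vector of $\R^d$, the other vectors being zero. A sum of $k$ random signs takes any given value with probability at most $1/\sqrt k$. Hence, for $t\gr 1$,
$$\PP\Big(\Big\|\sum\epsilon_ix_i\Big\|_\infty\ls t\Big)\ls\Big(\frac{2t}{\sqrt k}\Big)^d\ls\Big(\frac{8dt^2}{n}\Big)^{d/2}.$$
So \eqref{eq:beck} has the right form for $n\gr dt^2$. A comparison theorem that lost a constant in the exponent of the probability would not give this.
\end{remark}

\subsection{Small sets of signs}

\begin{proof}[Proof of Theorem \ref{th:hajela}]
Write $r=r_N(D)$ and $\beta^\perp=\beta^\perp(D)$. Clearly $\beta_N(D)\gr\beta^\perp$. As in \cite{CS}, let $U$ be a Haar distributed orthogonal matrix and let $g$ be a standard Gaussian vector in $\R^n$. For a fixed $\epsilon\in\{-1,1\}^n$, the vector $U\epsilon$ is distributed as $\sqrt n\,g/\|g\|_2$. The latter is independent of $\|g\|_2$, and $\PP(\|g\|_2\ls 2\sqrt n)\gr 1/2$. Hence
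$$\PP(\|U\epsilon\|_D\ls r/2)\ls 2\gamma_n(rD)=\frac1{2N}.$$
The union bound gives $\beta_N(D)\gr r/2$, and the right-hand inequality follows.

For the left-hand inequality, let ${\bf x}\in{\cal O}_n$. Replacing vectors by zero preserves ${\cal O}_n$, so $\hd_D({\bf x})\ls\beta^\perp$. The vector $\sum g_ix_i$ is a standard Gaussian vector in a subspace, so by Anderson's inequality it lies in $rD$ with probability at least $\gamma_n(rD)$. By Theorem \ref{th:main},
$$\PP\Big(\Big\|\sum\epsilon_ix_i\Big\|_D\ls Cr+2\beta^\perp\Big)\gr\frac1{4N}.$$
Choose a $(1/n)$-net ${\cal N}\subseteq{\cal O}_n$ for the norm $\max_i\|x_i\|_2$, with $\#{\cal N}\ls(2n+1)^{n^2}$. Let $S$ consist of $5n^3N$ independent uniform sign vectors. The probability that some ${\bf x}\in{\cal N}$ has no $\epsilon\in S$ with $\|\sum\epsilon_ix_i\|_D\ls Cr+2\beta^\perp$ is at most $(2n+1)^{n^2}e^{-5n^3/4}<1$. Fix $S$ outside this event.

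Tuples with a single non-zero member show that $\|v\|_D\ls\beta^\perp\|v\|_2$ for all $v\in\R^n$. So, replacing ${\bf x}\in{\cal O}_n$ by the nearest point of ${\cal N}$ changes every signed sum by at most $\beta^\perp$ in the norm $\|\cdot\|_D$. We conclude that $\beta_{5n^3N}(D)\ls Cr+3\beta^\perp$.
\end{proof}

\paragraph{Application: the case of $\ell_\infty^n$.}
Let $0<\delta<1$ satisfy $2^{\delta n/2}\gr 10n^3$, and put $N=\lceil 2^{\delta n/2}\rceil$, so that $5n^3N\ls 2^{\delta n}$. For $t^2=\log(2/\delta)$, the estimate \eqref{eq:gauss} gives
$$\gamma_n(\sqrt2\,tB_\infty^n)\gr(1-\delta/2)^{n/2}\gr 2^{-\delta n/2}.$$
Hence $r_N(B_\infty^n)\ls\sqrt{2\log(2/\delta)}$, while $\beta^\perp(B_\infty^n)\ls 8$ by \eqref{eq:komlos}. Theorem \ref{th:hajela} provides a single set of at most $2^{\delta n}$ sign vectors that balances every orthonormal basis to within $C\sqrt{\log(e/\delta)}$. Thus, in this range of $\delta$, the order of \eqref{eq:CS} cannot be improved.

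\begin{remark}
The constant $C$ produced by our proof is very large. By the central limit theorem, the first inequality of Theorem \ref{th:main} requires $C\gr\sqrt3$. We do not know whether that inequality can be reversed, that is, whether $\|\sum\xi_ix_i\|_D$ is always stochastically dominated by $C\|\sum\epsilon_ix_i\|_D+C\hd_D({\bf x})$.
\end{remark}

\footnotesize
\bigskip

\noindent{\bf Keywords:} signed sums, hereditary discrepancy, small ball probability, Gaussian measure, faces of the cube, reverse Littlewood--Offord problem.

\noindent{\bf 2020 MSC:} Primary 52A23; Secondary 60E15, 11K38, 46B09, 52A40.

\end{document}
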